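# Fisher information matrix: One identity for the normality, independence, and Markov decompositions

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Conditional independence; Fisher information matrix; independent component analysis; spherical symmetry; white noise matrix.

*MSC 2020:* Primary 62B10; secondary 62H05.

*Abstract:* Lindsay & Yao (2012) split the Fisher information matrix of a density into non-negative definite terms that measure departures from several multivariate models. We derive their normality, independence, and Markov decompositions from one integration by parts. The cases of equality, the characterization of white noise, and the zeroes that signal Markov independence are all read from the null space of one residual matrix. Their criterion for spherical symmetry is also proved. We show by example that the matrix identity accompanying that criterion is false, although its trace is correct.

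## 1. INTRODUCTION

Suppose that a random vector $\mathbf X$ in $\mathbb R^d$ has density $f$, and write $J_{\mathbf X}$ for the covariance matrix of its score $\nabla\log f(\mathbf X)$. Hui & Lindsay (2010) used this matrix to separate informative projections from Gaussian noise. Lindsay & Yao (2012), cited below as LY, then developed an analysis of variance for it: $J_{\mathbf X}$ is the sum of a model term and a lack of fit term, and the appropriate block of the latter vanishes exactly when the model holds. This is their main result, stated as a series of propositions in their Section 3. Our purpose is to give it a simpler proof.

The matrix remains in use. Yao et al. (2019) adapted it to sufficient dimension reduction, and Hofmeyr (2026) gave a nearest neighbour estimator of it, referring to LY for its population properties.

The existing proofs proceed model by model. For normality, LY compute the covariance of the data with the score, as in the Cramér–Rao inequality. For independence, they condition on a subvector. This is the chain rule, or score projection, argument (Blachman, 1965; Zamir, 1998), and it yields the superadditivity studied by Carlen (1991) and Kagan & Landsman (1997). For the Markov zeroes, they characterize conditional independence by a second order differential equation for $\log f$ and then average the observed information. For white noise coordinates, they combine the equality cases of two inequalities.

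We instead write $f=gr$ and ask when the two factors split the information. The answer is that they do so exactly when
$$
\mathrm E(\nabla^2g/g)=0 .
$$
Both the normal density and a marginal density satisfy this condition on inspection. The diagnostic statements then follow by asking which coordinates $r$ depends on.

The ingredients are known. The integration by parts is a matrix form of the one behind score matching (Hyvärinen, 2005; see also Venkatesan & Plastino, 2013). The displayed condition is the information matrix equality of White (1982) for a location model. Averaged outer products of gradients were used to find directions of constancy by Samarov (1993), and with a Gaussian reference by Sasaki, Niu, & Sugiyama (2016). Our contribution is the reduction of the separate arguments in LY to this one.

Section 2 fixes the assumptions, and Section 3 contains the proof. Section 4 shows that two statements in LY need amendment: the tests for independence require a condition on the support, which is automatic when $f>0$, and the spherical decomposition fails as a matrix identity. Section 5 compares the proofs.

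## 2. INFORMATION AND WHITE NOISE MATRICES

Let $U=\nabla\log f$ on $\{f>0\}$, and let $J_{\mathbf X}=\mathrm E(UU^{\mathrm T})$. Expectations are taken under $f$. We assume that $f$, and each marginal density that we use, has continuous integrable second derivatives and finite information. These are among the usual likelihood conditions that LY impose in their Section 2.1. We do not assume that $f$ is positive.

For nonsingular $A$, the score of $A\mathbf X+\mathbf b$ is $A^{-\mathrm T}U(\mathbf X)$, so
$$
J_{A\mathbf X+\mathbf b}=A^{-\mathrm T}J_{\mathbf X}A^{-1}. \tag{1}
$$
When $\mathbf X$ has covariance matrix $\Sigma$, the *standardized* vector $\mathbf Y=\Sigma^{-1/2}(\mathbf X-\mathrm E\mathbf X)$ therefore has information $W_{\mathbf X}=\Sigma^{1/2}J_{\mathbf X}\Sigma^{1/2}$. This is the *white noise matrix*.

Our tool is integration by parts. If $h$ is continuously differentiable on $\{f>0\}$, with $\mathrm Eh^2<\infty$ and $\mathrm E|\nabla h|<\infty$, then
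$$
\mathrm E(Uh)=-\mathrm E(\nabla h). \tag{2}
$$
In particular, $\mathrm EU=0$.

No assumption about boundary terms is needed for (2). By Fubini's theorem and the fundamental theorem of calculus, $\int\nabla F=0$ whenever $F$ is $C^1$ and both $F$ and $\nabla F$ are integrable. If $f>0$, take $F=fh$. Otherwise take $F=f_\varepsilon h$, where $f_\varepsilon=(\sqrt f-\varepsilon)_+^2$, and let $\varepsilon\downarrow0$. Dominated convergence applies because $f_\varepsilon\le f$ and $|\nabla f_\varepsilon|\le|\nabla f|$.

## 3. SCORE ANOVA FROM ONE IDENTITY

### 3.1. The Basic Decomposition

Let $g\ge0$ be a $C^2$ function on $\mathbb R^d$, not necessarily integrable, such that $\Omega=\{g>0\}$ contains $\{f>0\}$. Put $r=f/g$ on $\Omega$, and define
$$
V=\nabla\log g,\qquad R=U-V=\nabla\log r,\qquad L=\mathrm E(RR^{\mathrm T}).
$$
Suppose that $|V|^2$ and $|\nabla^2g|/g$ have finite expectations, where $\nabla^2$ denotes the Hessian.

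**Proposition 3.1.**

*(a) $J_{\mathbf X}=\mathrm E(VV^{\mathrm T})+L$ if and only if $\mathrm E(\nabla^2g/g)=0$.*

*(b) $L_{ii}=0$ if and only if $\partial r/\partial x_i=0$ throughout $\Omega$. In that case the whole $i$th row of $L$ is zero.*

*Proof.* (a) The Jacobian of $V$ is $\nabla^2g/g-VV^{\mathrm T}$. Applying (2) to the coordinates of $V$ gives
$$
\mathrm E(RV^{\mathrm T})=\mathrm E(UV^{\mathrm T})-\mathrm E(VV^{\mathrm T})=-\mathrm E(\nabla^2g/g).
$$
This matrix is symmetric, so it equals each of the two cross terms in $J_{\mathbf X}=\mathrm E\{(V+R)(V+R)^{\mathrm T}\}$.

(b) By continuity, $L_{ii}=\mathrm ER_i^2$ is zero exactly when $R_i=r^{-1}\partial r/\partial x_i$ vanishes on $\{f>0\}$, and then $L_{ij}=\mathrm E(R_iR_j)=0$ for every $j$. At the remaining points of $\Omega$, $r$ attains its minimum value $0$, so $\nabla r=0$ there in any case. ■

### 3.2. The Normal Reference

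Our first choice of $g$ is the standard normal density $\phi$. This gives Propositions 2.1, 2.2, and 3.1 of LY together.

**Proposition 3.2.** *Let $\mathbf Y$ be standardized, with density $f$ and score $U$. Then*
$$
J_{\mathbf Y}=I+J_{n\mathrm{lof}},\qquad J_{n\mathrm{lof}}=\mathrm E\{(U+\mathbf Y)(U+\mathbf Y)^{\mathrm T}\}.
$$
*The $i$th diagonal entry of $J_{\mathbf Y}$ is $1$ if and only if $Y_i$ is standard normal and independent of the other coordinates. Moreover, $J_{\mathbf Y}=I$ if and only if $f=\phi$.*

*Proof.* For $g=\phi$ we have $V=-\mathbf y$ and $\nabla^2g/g=\mathbf y\mathbf y^{\mathrm T}-I$, which has mean zero. Proposition 3.1(a) gives the decomposition. By part (b), the $i$th diagonal entry is $1$ exactly when $f/\phi$ is free of $y_i$, that is, when $f$ is $e^{-y_i^2/2}$ times a function of the other coordinates. This holds for all $i$ exactly when $f=\phi$. ■

By (1), it follows that $J_{\mathbf X}\ge\Sigma^{-1}$, with equality precisely for normal $\mathbf X$.

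### 3.3. The Marginal Reference and Markov Independence

Partition $\mathbf X$ into subvectors $\mathbf X_1,\mathbf X_2,\mathbf X_3$, where $\mathbf X_2$ may be empty. In this subsection, subscripts on matrices refer to these blocks. Our second choice of $g$ is the density $m$ of $(\mathbf X_1,\mathbf X_2)$.

**Proposition 3.3.** *Let $J=J_{\mathbf X}$ and $L=\operatorname{var}\{\nabla\log f(\mathbf X_3\mid\mathbf X_1,\mathbf X_2)\}$.*

*(a) We have*
$$
J=\begin{pmatrix}J_{\mathbf X_1,\mathbf X_2}&0\\0&0\end{pmatrix}+L. \tag{3}
$$
*In particular, $J_{11}=(J_{\mathbf X_1,\mathbf X_2})_{11}+L_{11}$.*

*(b) If $\mathbf X_1$ and $\mathbf X_3$ are conditionally independent given $\mathbf X_2$, then $L_{11}=0$ and $J_{13}=0$.*

*(c) Conversely, $L_{11}=0$ implies this conditional independence if $f>0$, or more generally if every section $\{\mathbf x_1:m(\mathbf x_1,\mathbf x_2)>0\}$ is connected or empty.*

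*Proof.* Take $g(\mathbf x)=m(\mathbf x_1,\mathbf x_2)$. Then $r$ is the conditional density, $V$ is the marginal score padded with zeroes, and $\mathrm ER=\mathrm EU-\mathrm EV=0$. The requirement $\mathrm E(\nabla^2m/m)=0$ is the usual likelihood identity for $m$; it also follows from Proposition 3.1(a) applied to the trivial factorization $m=m\cdot1$. This proves (a).

Conditional independence says that $r$ agrees almost everywhere on $\Omega$ with a function of $(\mathbf x_2,\mathbf x_3)$ alone. Since $r$ is $C^1$, this forces $\nabla_1r=0$ on $\Omega$. By Proposition 3.1(b), $L_{11}$ and $L_{13}$ vanish, and $J_{13}=L_{13}$ by (3).

Conversely, $L_{11}=0$ gives $\nabla_1r=0$ on $\Omega$. When the sections are connected, $r$ is therefore free of $\mathbf x_1$. ■

This proposition and its counterpart with the indices 1 and 3 exchanged give Proposition 3.7 of LY. Taking $\mathbf X_1$ and $\mathbf X_3$ to be single coordinates shows that $J_{\mathbf X}$ is a Markov dependency matrix, which is their Proposition 3.8.

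Taking $\mathbf X_2$ empty gives their conditional/marginal decomposition and their Proposition 3.2. That is,
$$
J_{11}\ge J_{\mathbf X_1},\qquad J_{33}\ge J_{\mathbf X_3},
$$
and, under the corresponding support condition, either equality is equivalent to the independence of $\mathbf X_1$ and $\mathbf X_3$.

### 3.4. Recovering Independent Components

For completeness we include Propositions 3.4 and 3.5 of LY. The argument is the familiar simultaneous diagonalization of two matrices, as in LY and in Oja, Sirkiä, & Eriksson (2006).

**Proposition 3.4.** *Let $\mathbf X=A\mathbf Z$, where $A$ is nonsingular and the coordinates of $\mathbf Z$ are independent with unit variance. Then $J_{\mathbf Z}$ is diagonal. If $W_{\mathbf X}$ has distinct eigenvalues and $\Gamma$ is an orthogonal matrix of its eigenvectors, then $\Gamma^{\mathrm T}\Sigma^{-1/2}\mathbf X$ equals $\mathbf Z$ up to the order and signs of the coordinates.*

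*Proof.* The $i$th coordinate of the score of $\mathbf Z$ is a mean zero function of $Z_i$, so $J_{\mathbf Z}$ is diagonal. Since $\Sigma=AA^{\mathrm T}$, the matrix $O=\Sigma^{-1/2}A$ is orthogonal, and (1) gives $W_{\mathbf X}=OJ_{\mathbf Z}O^{\mathrm T}$. Thus $\Gamma$ and $O$ have the same columns up to order and sign, and $\Gamma^{\mathrm T}\Sigma^{-1/2}\mathbf X=\Gamma^{\mathrm T}O\mathbf Z$. ■

### 3.5. Detecting Spherical Symmetry

Let $d\ge2$ and $P=\mathbf x\mathbf x^{\mathrm T}/|\mathbf x|^2$. Following LY, define
$$
J_{\mathrm{sph}}=\mathrm E(PUU^{\mathrm T}P),\qquad J_{s\mathrm{lof}}=\mathrm E\{(I-P)UU^{\mathrm T}(I-P)\}.
$$
Their pointwise projection argument gives the following result, which contains their Proposition 3.9 and the valid part of their Proposition 3.10.

**Proposition 3.5.** *We have $\operatorname{tr}J_{\mathbf X}=\operatorname{tr}J_{\mathrm{sph}}+\operatorname{tr}J_{s\mathrm{lof}}$. Further, $J_{s\mathrm{lof}}=0$ if and only if $f$ is spherically symmetric. In that case $J_{\mathbf X}=J_{\mathrm{sph}}$ is a multiple of $I$, as is $\Sigma$ when it exists.*

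*Proof.* Take expectations in $|U|^2=|PU|^2+|(I-P)U|^2$. The last term has mean zero exactly when $(I-P)\nabla f=0$ away from the origin. Since spheres are connected, this says that $f$ is constant on every sphere about the origin. In that case $PU=U$. Also $J_{\mathbf X}$, by (1), and $\Sigma$ commute with all orthogonal matrices, so they are multiples of $I$. ■

For a standardized spherical vector, Proposition 3.2 now gives the further splitting $J_{\mathrm{sph}}=I+J_{n\mathrm{lof}}$ noted by LY.

## 4. LIMITS OF THE DECOMPOSITIONS

The proof is complete. The two examples below explain where our statements differ from those of LY.

### 4.1. The Support Condition

LY work with $\log f$ throughout and state no condition on the support. If $f$ is allowed to vanish, some such condition is necessary. Kagan & Shepp (2005) and Pollard (2013) discuss the related fact that an insufficient statistic can preserve Fisher information.

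**Example 4.1.** Let $\beta$ be the density proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$ and zero elsewhere. With $\mathbf X_2$ empty, put
$$
f(x_1,x_3)=\tfrac12\beta(x_1-2)\beta(x_3-2)+\tfrac12\beta(x_1+2)\beta(x_3+2).
$$
This density satisfies the assumptions of Section 2. The conditional density of $X_3$ is locally constant in $x_1$ on $\{m>0\}$, so $L_{11}=0$. Yet $X_1$ and $X_3$ always have the same sign, and so are dependent.

### 4.2. The Spherical Matrix Identity

Proposition 3.10 of LY also asserts that $J_{\mathbf X}=J_{\mathrm{sph}}+J_{s\mathrm{lof}}$. However, the perpendicularity of $PU$ and $(I-P)U$ controls their inner product, whereas this assertion concerns their outer product. It can fail even when $\Sigma$ and $J_{\mathbf X}$ are multiples of $I$, as LY assume at that point.

**Example 4.2.** Take $d=2$. Let $q$ be a smooth positive radial function equal to $1$ for $|\mathbf x|\le2$ and to $e^{-|\mathbf x|^2}$ for $|\mathbf x|\ge3$. Let $b\ge0$ be a nonzero smooth radial function of compact support. By symmetry,
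$$
\int\frac{\nabla b\,\nabla b^{\mathrm T}}{1+b}\,\mathrm d\mathbf x=\kappa I,\qquad \kappa>0 .
$$
Let $Q$ be the rotation through $\pi/2$. For $k=0,\ldots,7$, put
$$
\mathbf c_k=\begin{pmatrix}\cos(k\pi/4)\\ \sin(k\pi/4)\end{pmatrix},\qquad b_k(\mathbf x)=b(BQ^k\mathbf x),\qquad B=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
$$
Since $b$ is even, $b_k$ depends only on the parity of $k$. The matrix $M_k=\int\nabla b_k\nabla b_k^{\mathrm T}/(1+b_k)\,\mathrm d\mathbf x$ equals $M=\kappa B^{\mathrm T}B$ for even $k$, and $Q^{\mathrm T}MQ$ for odd $k$. Note that $M_{12}=\kappa$.

Define
$$
f(\mathbf x)=\frac1{N_\varepsilon}\Big\{q(\mathbf x)+\sum_{k=0}^7b_k\Big(\frac{\mathbf x-\mathbf c_k}{\varepsilon}\Big)\Big\},
$$
where $N_\varepsilon$ is the normalizing constant. Take $\varepsilon$ small enough that the eight bumps have disjoint supports in $0<|\mathbf x|<2$. Then $f$ is smooth, positive, and even, with Gaussian tails.

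We first check that $\Sigma$ and $J_{\mathbf X}$ are multiples of $I$. The contributions of $q$ are, by symmetry. The $k$th bump contributes $M_k$ to $N_\varepsilon J_{\mathbf X}$, and contributes
$$
\varepsilon^2\mathbf c_k\mathbf c_k^{\mathrm T}\int b(\mathbf u)\,\mathrm d\mathbf u+\varepsilon^4\int\mathbf u\mathbf u^{\mathrm T}b_k(\mathbf u)\,\mathrm d\mathbf u
$$
to $N_\varepsilon\Sigma$. Both sums over $k$ are multiples of $I$, because $\sum_k\mathbf c_k\mathbf c_k^{\mathrm T}=4I$ and $S+Q^{\mathrm T}SQ=(\operatorname{tr}S)I$ for every symmetric $2\times2$ matrix $S$.

Now consider
$$
D=J_{\mathbf X}-J_{\mathrm{sph}}-J_{s\mathrm{lof}}=\mathrm E\{PUU^{\mathrm T}(I-P)+(I-P)UU^{\mathrm T}P\}.
$$
Outside the bumps the score is radial and the integrand vanishes. On the $k$th bump, as $\varepsilon\to0$, we have $P\to\mathbf c_k\mathbf c_k^{\mathrm T}$ and $I-P\to\mathbf t_k\mathbf t_k^{\mathrm T}$ uniformly, where $\mathbf t_k=Q\mathbf c_k$. Hence
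$$
N_\varepsilon D\longrightarrow\sum_{k=0}^7(\mathbf c_k^{\mathrm T}M_k\mathbf t_k)(\mathbf c_k\mathbf t_k^{\mathrm T}+\mathbf t_k\mathbf c_k^{\mathrm T}).
$$
The $(1,2)$ entry of the last factor is $\cos(k\pi/2)$, which is zero for odd $k$. For even $k$, the first factor is $\kappa\cos(k\pi/2)$. Thus $N_\varepsilon D_{12}\to4\kappa$, and $D\ne0$ for small $\varepsilon$.

Standardizing $\mathbf X$ only multiplies $D$ by a positive scalar, so the identity fails for the standardized vector as well.

## 5. DISCUSSION

Each of the earlier arguments is short when taken alone. The simplification is that they are no longer needed separately, as the following comparison shows.

| Conclusion | Argument in LY | Argument here |
|---|---|---|
| Normality decomposition | Differentiate the mean of the location family | Proposition 3.1(a), $g=\phi$ |
| Independence and Markov decompositions | Condition, and use the zero mean of conditional scores | Proposition 3.1(a), $g=m$ |
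| White noise coordinates | Combine the equality cases of the univariate bound and superadditivity | Proposition 3.1(b), $g=\phi$ |
| Markov zeroes | Use the mixed derivatives of $\log f$ and the observed information identity | Proposition 3.1(b), $g=m$ |

In particular, the zero block $J_{13}$ and the equality $L_{11}=0$, which LY obtain by different methods, are parts of the same zero rows of $L$. Their pointwise results on observed information (Propositions 3.3 and 3.6) and their results on estimation (Section 4) are not decompositions of $J_{\mathbf X}$. We have neither used nor reproved them.

Finally, Remark 3.1 of LY suggests non-Gaussian reference densities and warns that orthogonality may then be lost. Proposition 3.1(a) identifies the references for which it is retained: they are those whose location model satisfies White's information matrix equality under $f$.
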